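\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\operatorname{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Average Lengths of Minimal Windows Determine the Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An episode is a partially ordered pattern of events. Tatti proposed to call an
episode significant when the average length of its minimal windows differs from
the value predicted by a background model. Earlier work shows how to compute
the prediction, but not which departures from the model the average can reveal.

We prove that it reveals all of them. Two stationary ergodic sources over a
finite alphabet that give every episode the same average minimal window length
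are equal. No mixing or moment condition is needed, and the proof gives an
inversion formula. We also show that it is enough to look for short windows.
Every dependent ergodic source in which the gaps between equal symbols have
finite variance has an episode whose minimal windows are shorter on average
than under the independence model. Both results fail for the usual restricted
searches. There are hidden Markov sources of arbitrarily small entropy that
match the independence model exactly on all parallel episodes, all episodes up
to a given size, and all windows up to a given length.

The main tool is an episode that chooses among several subpatterns. With it we
build two episodes whose minimal windows, up to negligible exceptions, start at
the same positions and end at different positions only when a prescribed word
occurs.
\end{abstract}

\section{Introduction}
Episodes describe events that occur near each other in a sequence, possibly in
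a constrained order~\cite{mannila}. A miner usually finds far more frequent
episodes than anyone can inspect, so the output has to be filtered.
Tatti~\cite{tatti09} suggested a filter based on minimal windows, the stretches
of the sequence that contain the episode and cannot be shortened. An episode is
kept if the average length of these windows is unusual for a sequence of
independent symbols, and is pruned otherwise.

This filter leaves a basic question open. If every episode is pruned, does the
data follow the model? The measure keeps one number per episode. That number
ignores how many windows there are, and the episode itself cannot tell adjacent
events from distant ones.

\begin{example}
Let the alphabet be $\{a,b\}$. The only minimal window of $a\to b$ is $ab$. The
minimal windows of $a\to a$ join consecutive $a$'s, so their average length is
$1+1/p(a)$, where $p(a)$ is the frequency of $a$. Neither average reacts to any
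kind of dependence.
\end{example}

A second question concerns the sign of the deviation. Short windows are the
ones that an analyst wants to see, and the later score in~\cite{tatti14}
rewards only those. Some forms of dependence, however, seem only to slow
episodes down.

\begin{example}
Consider the symmetric Markov chain on $\{a,b\}$ that repeats its last symbol
with probability $\sigma>1/2$. The expected wait for the same symbol is $2$,
and for the other symbol it is $1/(1-\sigma)>2$. Hence no serial episode is
completed sooner, on average, than with a fair coin. It is not evident that any
episode has unusually short windows here.
\end{example}

We answer both questions. The average lengths of minimal windows determine
every stationary ergodic source (Theorem~\ref{thm:main}). If the source is not
independent and its gaps have finite variance, then some episode has windows
that are too short (Theorem~\ref{thm:short}). Thus the two-sided and the
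one-sided tests of~\cite{tatti09}, taken over all episodes and window limits,
are consistent against these alternatives. In contrast, a search limited to
parallel episodes, to episodes of bounded size, or to windows of bounded length
can miss a source that is almost deterministic (Theorem~\ref{thm:blind}).

The obstacle is that the average is conditioned on the start of a minimal
window. Changing the episode changes this event, and for a long episode the
event may be concentrated on rare and atypical stretches of the sequence. We
therefore compare two episodes whose windows have essentially the same starts.
They are built from the following effect.

\begin{example}
\label{ex:choice}
Take two unrelated chains, one with $M$ nodes $a$ followed by $b$, and one with
$M$ nodes $a$ followed by $c$. Suppose that both $b$ and $c$ occur between the
$M$th and the $2M$th $a$ of a sequence. Either chain can then be finished while
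the other is still collecting $a$'s. The episode is completed by the first $b$
\emph{or} $c$ after the $2M$th $a$.
\end{example}

Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:window} states
the results. Section~\ref{sec:select} develops Example~\ref{ex:choice}. We use
it to recover the source in Section~\ref{sec:recover} and to find short windows
in Section~\ref{sec:compact}. Section~\ref{sec:test} treats tests and
restricted searches. Earlier work and open problems are discussed in
Sections~\ref{sec:related} and~\ref{sec:conclusions}.

\section{Preliminaries and Notation}
\label{sec:prel}
The alphabet $\Sigma$ is finite and has at least two symbols. A \emph{word} $w$
is a finite string, and $|w|_c$ is the number of symbols $c$ in it. A
\emph{sequence} is an element $s\in\Sigma^{\mathbb Z}$. Its \emph{windows} are
written $s[x,e]$ and $s(x,e]=s[x+1,e]$. We only consider sequences in which
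every symbol occurs infinitely often in both directions.

An \emph{episode} $G$ is a directed acyclic graph with $|G|\geq1$ nodes, each
labeled by a symbol. An \emph{embedding} of $G$ into a window is an injective
map from nodes to positions that respects the labels and increases along edges.
A window \emph{covers} $G$ if it admits an embedding. It is a \emph{minimal
window} of $G$ if it covers $G$ and no proper subwindow does. Distinct minimal
windows of $G$ have distinct starts and distinct ends.

We identify a word with the \emph{serial} episode that spells it. We write
$G\parallel H$ for the disjoint union of two episodes, and $GH$ for the union
with all edges from $G$ to $H$ added. Empty factors are ignored. An episode is
\emph{parallel} if it has no edges, \emph{injective} if its labels are
distinct, and \emph{strict} if any two nodes with the same label lie on a
common path.

Let $T_G(x)$ be the smallest $e$ such that $s(x,e]$ covers $G$. This map is
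nondecreasing and $T_{GH}=T_H\circ T_G$. The empty word gives the identity map.

A \emph{source} is a stationary ergodic probability measure $\mu$ on
$\Sigma^{\mathbb Z}$ in which every symbol $c$ has a positive probability
$p(c)$. An \emph{independence model} is a source with independent symbols. A
\emph{gap} of $c$ is the distance between two consecutive occurrences of $c$.
We write $P_c=\mu(\,\cdot\mid s_0=c)$ and $\E_c$ for the corresponding
expectation.

Besides the pointwise and mean ergodic theorems, we use the following standard
facts~\cite{petersen}. The shift to the next $c$ preserves $P_c$ and is
ergodic. The gaps have mean $1/p(c)$ under $P_c$ (Kac's lemma). Under $\mu$,
the sequence seen from the last $c$ at or before position $0$ has density
$p(c)J$ with respect to $P_c$, where $J$ is the gap that follows this $c$. In
particular, if events described from that $c$ have $P_c$-probability tending to
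zero, then so does their $\mu$-probability. Finally, an expected sum per
position does not change when its terms are moved to other positions by a rule
that commutes with the shift.

\section{Minimal Windows of a Source}
\label{sec:window}
We first observe that an embedding which passes a given position can end in
only a few places. Let
\[
 R_n(x)=\{T_z(x) : z \text{ is a word},\ |z|\leq n\}.
\]
This set has at most $(|\Sigma|+1)^n$ elements.

\begin{lemma}
\label{lem:cross}
Let $x\leq x'\leq T_G(x)$. If some embedding of $G$ into $s(x,T_G(x)]$ puts at
most $n$ nodes after $x'$, then $T_G(x)\in R_n(x')$.
\end{lemma}

\begin{IEEEproof}
Let $z$ be the word spelled by the nodes after $x'$. Move them, in the same
order, to the earliest possible positions after $x'$. We get an embedding into
$s(x,T_z(x')]$ with $T_z(x')\leq T_G(x)$. The definition of $T_G$ forces
equality.
\end{IEEEproof}

Consider a family of windows with distinct starts, defined by a rule that
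commutes with the shift. Its \emph{rate} is the probability that one of the
windows starts at $0$. Its \emph{mass} is the expected length of that window,
taken as zero if there is none. Equivalently, the mass is the expected number
of windows that contain position $0$.

The minimal windows of $G$ have positive rate, since $G$ is covered almost
surely. They have finite mass by Lemma~\ref{lem:cross} with $n=|G|$. Their
\emph{average length} is
\[
 m_G(\mu)=\text{mass}/\text{rate}.
\]
Keeping only the windows of length at most $K$ gives $m_{G,K}(\mu)$, the
quantity used in~\cite{tatti09}. It is the almost sure limit of the average
observed in a long sample, and it tends to $m_G(\mu)$ as $K\to\infty$.

\begin{theorem}
\label{thm:main}
Let $\mu$ and $\nu$ be sources. If $m_G(\mu)=m_G(\nu)$ for every episode $G$,
then $\mu=\nu$.
\end{theorem}

\begin{theorem}
\label{thm:short}
Let $\nu$ be an independence model, and let $\mu\neq\nu$ be a source in which
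the gaps of every symbol have finite variance. Then there are a constant
$\kappa<1$ and arbitrarily large episodes $G$ with
$m_G(\mu)\leq\kappa\, m_G(\nu)$.
\end{theorem}

\begin{theorem}
\label{thm:blind}
Let $\nu$ be an independence model, let $n$ and $K$ be positive integers, and
let $\varepsilon>0$. There is a finite-state hidden Markov source $\mu$ with
entropy rate below $\varepsilon$ and the following property. The probability
that $s[1,L]$ is a minimal window of $G$ is the same under $\mu$ and $\nu$
whenever $G$ is parallel, or $|G|\leq n$, or $L\leq K$.
\end{theorem}

With $n\geq|\Sigma|$, the last theorem includes all injective episodes.

\section{Episodes that Choose a Branch}
\label{sec:select}
Fix distinct symbols $a$ and $b$. Number the positions of $a$ as
$\cdots<\alpha_0\leq0<\alpha_1<\cdots$.

\subsection{Selectors}
Fix integers $j\geq1$ and $h>k\geq0$. A \emph{tail} is an episode of the form
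$Hb^h$ with exactly $j$ nodes labeled $a$. The \emph{default tail} is
\[
 H_0=(a^j\parallel b^{k+1})\,b^h .
\]
Given further tails $H_1,\ldots,H_{r-1}$, where $r\geq2$, and an integer
$M\geq\max(j,2)$, the \emph{selector} is
\[
 G=a^MH_0\parallel a^MH_1\parallel\cdots\parallel a^MH_{r-1}.
\]
Each $a^MH_u$ is a \emph{branch} and its first $M$ nodes are its \emph{prefix}.
Let $G_{-u}$ be $G$ without branch $u$. Let $U$ be a word obtained by listing
the labels of the tails, one tail after another, each in a topological order.
The word $U$ does not depend on $M$.

Put $N=rM+(r-1)j$, so that $G$ has $N+j$ nodes labeled $a$. Define
\[
 F(i)=T_G(\alpha_{i-N}),\qquad I(i)=\min_u T_{H_u}(\alpha_i).
\]
Every branch begins with $a$. Hence the minimal windows of $G$ are exactly the
windows $s[\alpha_{i-N+1},F(i)]$ with $F(i)<F(i+1)$. We call $i$ the
\emph{index} of such a window. The map $I$ is what $F$ would be if only the
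fastest tail had to be matched. Finally, let
\[
 \Theta(i)=\max_u T_{G_{-u}}(\alpha_{i-N}).
\]
The index $i$ is \emph{good} if $\Theta(i)\leq\alpha_i$, and \emph{bad}
otherwise.

\begin{proposition}
\label{prop:select}
We always have $I(i)\leq F(i)\leq T_U(\alpha_i)$. If $i$ is good, then
$F(i)=I(i)$. If $s(\alpha_{i-M},\alpha_i]$ covers $U$, then $i$ is good.
\end{proposition}

\begin{IEEEproof}
Take an embedding of $G$ into $s(\alpha_{i-N},F(i)]$ and consider the last
$j+1$ nodes labeled $a$. They lie at or after $\alpha_i$, and the last one lies
at or after $\alpha_{i+j}$.

Suppose that they all belong to one branch $u$. One of them is then a prefix
node. So $H_u$ is embedded after $\alpha_i$, and
$F(i)\geq T_{H_u}(\alpha_i)$.

Otherwise two branches place their final $h$ nodes $b$ after $\alpha_i$, and
some branch places them after $\alpha_{i+j}$. Since $2h\geq h+k+1$,
\[
 F(i)\geq\max\bigl(T_{b^{h+k+1}}(\alpha_i),\,T_{b^h}(\alpha_{i+j})\bigr)
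 =T_{H_0}(\alpha_i).
\]
This proves $I(i)\leq F(i)$. For the upper bound, put all prefixes into
$s(\alpha_{i-N},\alpha_i]$ and the tails after $\alpha_i$.

Let $i$ be good and fix $u$. Embed $G_{-u}$ into $s(\alpha_{i-N},\alpha_i]$.
This uses $N-M$ of the $N$ symbols $a$ there. The others hold the prefix of
branch $u$, so $F(i)\leq T_{H_u}(\alpha_i)$. Hence $F(i)=I(i)$.

For the last claim, put the prefixes of $G_{-u}$ into
$s(\alpha_{i-N},\alpha_{i-M}]$ and its tails into
$s(\alpha_{i-M},\alpha_i]$.
\end{IEEEproof}

\subsection{Comparing Two Selectors}
Let $G'$ be the selector obtained from $G$ by appending a node $b$ to one tail
other than $H_0$. Denote its maps by $F'$, $I'$ and $\Theta'$. In this
subsection $U$, good and bad refer to $G'$. An index that is good for $G'$ is
also good for $G$. Put $n=|U|$ and $C=(|\Sigma|+1)^n$.

We will let $M\to\infty$ with the tails fixed. Bad indices then become rare,
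but this alone is not enough. The windows have length of order $M$, so the rate
of the affected windows must be $o(1/M)$. The next lemma supplies the missing
factor.

\begin{lemma}
\label{lem:few}
(a) If $\alpha_{i+j}\leq x\leq F(i)$, then $F(i)\in R_n(x)$. The same holds for
$F'$.

(b) On the bad indices in $[i_0,i_0+M]$, each of $F$ and $F'$ takes at most
$2C^3$ values.
\end{lemma}

\begin{IEEEproof}
Take an embedding of a union of branches into a window. Keep the tail nodes
fixed, and move the prefix nodes, in their current order, to the earliest $a$'s
of the window that are not used by tail nodes. No node moves later, so this is
again an embedding. If the episode has $q$ nodes labeled $a$, its prefix nodes
now lie among the first $q$ symbols $a$ of the window.

For $G$ and $G'$, started after $\alpha_{i-N}$, the prefixes thus end by
$\alpha_{i+j}$. Lemma~\ref{lem:cross} gives~(a).

For $G'_{-u}$ the prefixes end by $\alpha_{i-M}$. If $i\in[i_0,i_0+M]$ is bad,
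then
\[
 \alpha_{i-M}\leq\alpha_{i_0}\leq\alpha_i<\Theta'(i),
\]
so $\Theta'(i)\in R_n(\alpha_{i_0})$ by Lemma~\ref{lem:cross}. Let
$x=\max(\Theta'(i),\alpha_{i+j})$. Since $\Theta'(i)>\alpha_i$, we reach $x$
from $\Theta'(i)$ by at most $j$ applications of $T_a$. Thus
$x\in R_n(\Theta'(i))$. Also $x\leq F'(i)$, so $F'(i)\in R_n(x)$ by~(a). This
leaves at most $C^3$ values for $F'(i)$.

Both $F(i)$ and $F'(i)$ are positions of $b$, and
$F(i)\leq F'(i)\leq T_b(F(i))$. So $F(i)$ is either $F'(i)$ or the preceding
$b$.
\end{IEEEproof}

Call a minimal window of $G$ or $G'$ with index $i$ \emph{regular} if $i$ and
$i+1$ are good, and \emph{exceptional} otherwise.

\begin{lemma}
\label{lem:mass}
For every source, the minimal windows of $G$ have mass $O(M)$, and the
exceptional ones have mass $o(1)$ as $M\to\infty$. The same holds for $G'$.
\end{lemma}

\begin{IEEEproof}
The proof is the same for both episodes. We count the minimal windows that
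contain position $0$. Their indices satisfy $i<N$. Those with $i\leq-j$ end in
$R_n(0)$ by Lemma~\ref{lem:few}(a), so there are at most $C$ of them. The range
$-j<i<N$ has fewer than $2rM$ indices. This proves the first claim.

Distinct minimal windows have distinct values of $F(i)$, and also distinct
values of $F(i+1)$. By Lemma~\ref{lem:few}(b), any $M$ consecutive indices
carry at most $4C^3$ exceptional windows. Hence at most $C+8rC^3$ exceptional
windows contain $0$. This bound does not depend on $M$.

Let $\Omega_M$ be the event that $s(\alpha_{i-M},\alpha_i]$ covers $U$ for
every $i\in[-M,N]$. On this event all these indices are good. For $i<-M$ we
have
\[
 F(i)\leq T_U(\alpha_{-M-1})\leq\alpha_{-1}<0 .
\]
So on $\Omega_M$ no exceptional window contains $0$.

Put $L=\lfloor M/2\rfloor$. Each window in the definition of $\Omega_M$
contains a window $s(\alpha_{qL},\alpha_{(q+1)L}]$, and only a bounded number
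of values of $q$ is involved. Under $P_a$ each of these covers $U$ with the
same probability, which tends to $1$. Therefore $\mu(\Omega_M)\to1$. The
exceptional mass is at most $(C+8rC^3)(1-\mu(\Omega_M))=o(1)$.
\end{IEEEproof}

\begin{proposition}
\label{prop:limit}
Suppose that, in every sequence, $I(i)<I(i+1)$ holds if and only if
$I'(i)<I'(i+1)$. Then for every source
\[
 \lim_{M\to\infty}(m_{G'}-m_G)=\E_a\bigl[I'(0)-I(0)\mid I(0)<I(1)\bigr].
\]
\end{proposition}

\begin{IEEEproof}
Let $S=\{I(0)<I(1)\}$. This event has positive $P_a$-probability because $I$ is
unbounded. Let $S_M$ be the event that $S$ holds and the indices $0$ and $1$
are good. Then $P_a(S\setminus S_M)\to0$ by Proposition~\ref{prop:select}.

By the same proposition and the hypothesis, the regular windows of $G$ and $G'$
have the same indices. Their common rate is $\rho=p(a)P_a(S_M)$, which is
bounded away from zero for large $M$. Their masses $\lambda$ and $\lambda'$
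satisfy
\[
 \lambda'-\lambda=p(a)\E_a[I'(0)-I(0);\,S_M].
\]
The variable $I'(0)-I(0)$ is integrable on $S$. Indeed, each nonzero term
$I'(i)-I(i)$ with $I(i)<I(i+1)$ is a different gap of $b$. Hence
$(\lambda'-\lambda)/\rho$ tends to the stated limit.

The exceptional windows of $G$ have mass $o(1)$ and length at least $M$, so
their rate is $o(1/M)$. Since $\lambda=O(M)$,
\[
 m_G=\frac{\lambda+o(1)}{\rho+o(1/M)}=\frac{\lambda}{\rho}+o(1).
\]
Likewise $m_{G'}=\lambda'/\rho+o(1)$.
\end{IEEEproof}

\section{Recovering the Source}
\label{sec:recover}
We now choose the tails so that Proposition~\ref{prop:limit} applies and its
right side measures the probability of one word. Number the positions of $b$ as
$\cdots<\gamma_0\leq0<\gamma_1<\cdots$, and define $\beta(i)$ by
$\gamma_{\beta(i)}<\alpha_i<\gamma_{\beta(i)+1}$.

\subsection{Delaying the Windows at One Word}
A word $y$ is \emph{admissible} if it begins and ends with $b$, has
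$\ell=|y|_b\geq2$, and has no $a$ between its first two $b$'s. Fix such a word.
Put $j=|y|_a+1$ and take $h>k>\ell$. Let $Y^+$ be the set of words obtained by
inserting one symbol other than $b$ between two adjacent symbols of $y$. For
$v\in\{y,ba\}\cup Y^+$ define the tail
\[
 H_v=v\,\bigl(a^{j-|v|_a}\parallel b^{k-|v|_b}\bigr)\,b^h .
\]
Let $G$ be the selector with these tails and $H_0$. Let $G'$ be the selector in
which $H_y$ is replaced by $H_yb$.

Each $H_v$ can finish one $b$ earlier than $H_0$. The tails from $Y^+$ make
$H_y$ redundant unless $y$ occurs with no symbols in between. The tail $H_{ba}$
prevents an early window from merging with the preceding one.

Call an index $i$ \emph{special} if, with $\beta=\beta(i)$, we have
$s[\gamma_{\beta+1},\gamma_{\beta+\ell}]=y$ and an $a$ occurs between
$\gamma_{\beta+\ell}$ and $\gamma_{\beta+k+1}$.

\begin{lemma}
\label{lem:ideal}
(a) If $i$ is special, then $I(i)=\gamma_{\beta(i)+k+h}$ and
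$I'(i)=\gamma_{\beta(i)+k+h+1}$. Otherwise $I(i)=I'(i)$.

(b) We have $I(i)<I(i+1)$ if and only if $I'(i)<I'(i+1)$. For special $i$, this
happens if and only if $\beta(i)<\beta(i+1)$.

(c) Fix the sequence, $y$ and $i$. For all large $k$ and all $h>k$, we have
$I'(i)<I'(i+1)$ if and only if $\beta(i)<\beta(i+1)$.
\end{lemma}

\begin{IEEEproof}
Write $T_{H_v}(\alpha_i)=\gamma_{e_v(i)+h}$. Define $e_0$, $e$ and $e'$ in the
same way from $T_{H_0}$, $I$ and $I'$. With $\beta=\beta(i)$,
\[
\begin{split}
 e_0(i)&=\max\bigl(\beta(i+j),\ \beta+k+1\bigr),\\
 e_v(i)&\geq\max\bigl(\beta(i+j),\ \beta+k\bigr).
\end{split}
\]
Say that $v$ \emph{hits} at $i$ if $e_v(i)=\beta+k$. In that case
$e_0(i)=\beta+k+1$. A tail that does not hit is no faster than $H_0$, and
neither is $H_yb$. So $e(i)=\beta+k$ if some word hits, and $e(i)=e_0(i)$
otherwise. The same holds for $e'$ with $y$ excluded.

Let $z=s[\gamma_{\beta+1},\gamma_{\beta+\ell}]$. A word $v\in\{y\}\cup Y^+$
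hits exactly when $z$ covers $v$ and at least $j-|v|_a$ symbols $a$ lie between
$\gamma_{\beta+\ell}$ and $\gamma_{\beta+k+1}$. The word $ba$ hits exactly when
an $a$ lies between $\gamma_{\beta+1}$ and $\gamma_{\beta+2}$, and at least $j$
symbols $a$ lie between $\gamma_{\beta+1}$ and $\gamma_{\beta+k+1}$. These
conditions, like being special, depend on $i$ only through $\beta$.

Suppose that $y$ hits. If $z\neq y$, then $z$ covers a word of $Y^+$, because
$z$ and $y$ have the same number of $b$'s and both begin and end with $b$. That
word hits as well. If $z=y$, then neither $ba$ nor a word of $Y^+$ hits. Thus
$y$ is the only word that hits exactly when $i$ is special. This proves~(a).

For~(b), the first claim is clear if neither of $i$ and $i+1$ is special.
Suppose that $i$ is special, and let $\beta=\beta(i)$. If $\beta(i+1)=\beta$,
then $i+1$ is special too, and neither map increases. Otherwise
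$\beta(i+1)\geq\beta+2$, since $y$ is admissible. Then
\[
 e'(i+1)\geq e(i+1)\geq\beta+k+2>e'(i)>e(i),
\]
and both maps increase.

It remains to treat the case where $i+1$ is special and $i$ is not. Let now
$\beta=\beta(i+1)$, so that $\beta(i)<\beta$. The $j-1$ symbols $a$ of $y$ come
after $\alpha_{i+1}$. Hence $\alpha_{i+j}<\gamma_{\beta+\ell}$, and so
$\beta(i+j)\leq\beta+k-1$. If $\beta(i)\leq\beta-2$, this gives
$e_0(i)\leq\beta+k-1$. If $\beta(i)=\beta-1$, then $ba$ hits at $i$, using
$\alpha_{i+1},\ldots,\alpha_{i+j}$. In both cases
\[
 e(i)=e'(i)\leq\beta+k-1<e(i+1)<e'(i+1).
\]

For~(c), let $k$ be so large that $e_0$ equals $\beta(\cdot)+k+1$ at $i$ and at
$i+1$. If $\beta(i+1)=\beta(i)$, then $e'(i)=e'(i+1)$. If
$\beta(i+1)=\beta(i)+1$, then $ba$ hits at $i$ for large $k$, so
$e'(i)=\beta(i)+k<e'(i+1)$. If $\beta(i+1)\geq\beta(i)+2$, then
$e'(i)\leq\beta(i)+k+1<e'(i+1)$.
\end{IEEEproof}

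\subsection{The Inversion Formula}
Let $A$ be the event that $s_0=b$ and an $a$ occurs between position $0$ and
the previous $b$. It has positive probability under every source. Let $[y]$ be
the event that $y$ occurs as a window starting at $0$. For $t\geq2\ell+3$ put
$k=\lfloor(t-1)/2\rfloor$ and $h=t-k$, and define
\[
 \Delta_t(y)=\lim_{M\to\infty}(m_{G'}-m_G).
\]
The limit exists by Lemma~\ref{lem:ideal}(b) and
Proposition~\ref{prop:limit}. The episodes do not depend on the source.

\begin{proposition}
\label{prop:invert}
For every source $\mu$ and every admissible word $y$,
\[
 \mu([y]\mid A)=\frac{1}{m_{bb}-1}\,
 \lim_{q\to\infty}\frac1q\sum_{t=2\ell+3}^{q}\Delta_t(y).
\]
\end{proposition}

\begin{IEEEproof}
Let $\rho_k=p(a)P_a(I(0)<I(1))$. The indices with $\beta(i)<\beta(i+1)$
correspond one to one to the occurrences of $A$, through the position
$\gamma_{\beta(i)+1}$. So $\rho_k\to\mu(A)$ by Lemma~\ref{lem:ideal}(b,c) and
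bounded convergence.

Put $g_t=\gamma_t-\gamma_{t-1}$. Let $C_k$ be the event that an $a$ occurs
between $\gamma_{\ell-1}$ and $\gamma_k$. In Proposition~\ref{prop:limit}, only
the special indices with $\beta(i)<\beta(i+1)$ contribute. Move each
contribution to the position $\gamma_{\beta(i)+1}$. Lemma~\ref{lem:ideal} then
gives
\[
 \Delta_t(y)=\E[g_t;\,A\cap[y]\cap C_k]\,/\,\rho_k .
\]
Under $P_b$ the gaps $g_t$ are identically distributed and integrable, and
$P_b(C_k)\to1$. Therefore
\[
 \Delta_t(y)=\E[g_t;\,A\cap[y]]\,/\,\mu(A)+o(1).
\]
The averages of $g_t$ tend to $1/p(b)$ in $L^1(P_b)$. Hence the averages of
$\Delta_t(y)$ tend to $\mu([y]\mid A)/p(b)$. Finally, $m_{bb}=1+1/p(b)$ by
Kac's lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:invert}, we have $\mu([y]\mid A)=\nu([y]\mid A)$ for
all distinct $a,b$ and all admissible $y$. Let $B_{ab}$ be the event that $A$
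holds and no $a$ occurs between position $0$ and the next $b$. For each
$\ell\geq2$, the events $A\cap[y]$ with $y$ admissible and $|y|_b=\ell$
partition $B_{ab}$. In particular, $\mu(B_{ab})>0$ if and only if
$\nu(B_{ab})>0$.

Suppose that these probabilities are positive for some $a$ and $b$. Letting
$\ell$ grow, we see that $s_0s_1\cdots$ has the same law under
$\mu(\,\cdot\mid B_{ab})$ and $\nu(\,\cdot\mid B_{ab})$. By the ergodic
theorem, under this law the frequency of each word almost surely equals its
$\mu$-probability, and also its $\nu$-probability. Thus $\mu=\nu$.

Suppose instead that all the events $B_{ab}$ are null. If two consecutive $b$'s
had no $a$ between them, then $B_{ab}$ would occur at the first $b$ after the
last preceding $a$. So, almost surely under both sources, every other symbol
occurs between two consecutive occurrences of a symbol. It occurs exactly once,
by the same property with the roles exchanged. The sequence therefore repeats a
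permutation of $\Sigma$. By ergodicity each source has a single cyclic order.
This order is determined by the numbers $m_{ab}-1$, which are the distances
from $a$ to the next $b$. Again $\mu=\nu$.
\end{IEEEproof}

\section{Finding an Episode with Short Windows}
\label{sec:compact}
Proposition~\ref{prop:invert} concerns a difference of two averages, so it does
not control the sign of either deviation. To prove Theorem~\ref{thm:short} we
construct an episode that is completed faster under $\mu$ than under $\nu$. We
then repeat it, and add nodes that make its minimal windows typical under
$\mu$.

If the symbol probabilities differ, some symbol $c$ is more likely under $\mu$.
The episodes $c^n$ have average length $1+(n-1)/p(c)$, and the theorem follows.
So we assume in this section that $\mu$ and $\nu$ are as in
Theorem~\ref{thm:short} and have the same symbol probabilities.

\subsection{A Faster Episode}
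\begin{lemma}
\label{lem:ui}
Under $\mu$ and under $P_a$, the variable $T_w(0)$ is integrable for every word
$w$. If $h=O(j)$, the variables $T_{a^jb^{2h}a}(0)/j$ are uniformly integrable.
\end{lemma}

\begin{IEEEproof}
Let $J_0,J_1,\ldots$ be the gaps of $c$, starting from the last $c$ at or
before $0$. Then $T_{c^n}(0)\leq J_0+\cdots+J_{n-1}$. The averages of the gaps
converge in $L^2(P_c)$, and the density $p(c)J_0$ is in $L^2(P_c)$. By the
Cauchy--Schwarz inequality the averages are integrable under $\mu$ and converge
in $L^1(\mu)$. So the variables $T_{c^n}(0)/n$ are uniformly integrable.

For words $w_1,\ldots,w_q$ and an integer $x\geq1$, cutting $s[1,qx]$ into $q$
equal parts gives
\[
 \mu\bigl(T_{w_1\cdots w_q}(0)>qx\bigr)\leq\sum_{u=1}^q
 \mu\bigl(T_{w_u}(0)>x\bigr).
\]
Both claims follow for $\mu$. They follow for $P_a$ because
$P_a\leq\mu/p(a)$.
\end{IEEEproof}

For an episode $\Gamma=Ga$, define $d(i)$ by
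$T_\Gamma(\alpha_i)=\alpha_{i+d(i)}$. Let $D_\mu$ and $D_\nu$ be the values of
$\E_a[d(0)]$ under the two sources. They are finite by Lemma~\ref{lem:ui},
which applies to $\nu$ as well.

\begin{proposition}
\label{prop:fast}
There is a selector $G$ such that $\Gamma=Ga$ satisfies $D_\mu<D_\nu$.
\end{proposition}

\begin{IEEEproof}
Choose a word $v$ with $\delta=|\mu([v])-\nu([v])|>0$, and put
$\varepsilon=\delta/(10|v|+10)$. The \emph{frequency} of $v$ in a word is the
number of its windows equal to $v$, divided by its length. For large $j$, let
$Y$ be the set of words $y$ such that $|y|_a=j$,
\[
 (1-\varepsilon)j/p(a)\leq|y|\leq2j/p(a),
\]
and the frequency of $v$ in $y$ is within $\delta/4$ of $\mu([v])$. Put
$h=k+1=\lceil2jp(b)/p(a)\rceil$. Take as tails $H_0$ and all the words $yb^h$
with $y\in Y$. Let $Z$ be the number of $a$'s in $s(0,T_a(I(0))]$. We condition
on $s_0=a$ throughout and let $j\to\infty$.

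Under $\mu$, the word $s(0,\alpha_j]$ belongs to $Y$ with probability tending
to $1$. In that case $I(0)\leq T_{b^h}(\alpha_j)$, which is
$(3+o(1))j/p(a)$ by the ergodic theorem. Hence $Z\leq(3+o(1))j$ in probability.
We always have $Z\leq T_{a^jb^{2h}a}(0)$. Lemma~\ref{lem:ui} gives
$\E_a[Z]\leq(3+o(1))j$.

Now consider $\nu$, and put $L=\lfloor(1+\varepsilon)j/p(a)\rfloor$. Suppose
that $s[1,L]$ covers some $y\in Y$. Then $y$ is obtained from $s[1,L]$ by at
most $2\varepsilon j/p(a)$ deletions. Each deletion changes the number of
windows equal to $v$ by at most $|v|$. So the frequencies of $v$ in the two
words differ by at most $(2+o(1))\varepsilon(|v|+1)<\delta/4$. The frequency of
$v$ in $s[1,L]$ is then at least $\delta/2$ away from $\nu([v])$, which has
probability $o(1)$. The probability that $s[1,L]$ contains $k+1$ symbols $b$ is
also $o(1)$. Thus $I(0)\geq T_{b^h}(L)$ with probability tending to $1$, and
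$\E_a[Z]\geq(3+\varepsilon-o(1))j$.

Fix $j$ so that $\E_a[Z]$ is smaller under $\mu$ than under $\nu$. The variable
$d(-N)-N$ is the number of $a$'s in $s(0,T_a(F(0))]$. By
Proposition~\ref{prop:select} it is at most $T_{Ua}(0)$, and it equals $Z$ with
probability tending to $1$ as $M\to\infty$. By dominated convergence, $D_\mu-N$
and $D_\nu-N$ tend to the respective means of $Z$. Any large $M$ will do.
\end{IEEEproof}

\subsection{From Speed to Window Length}
Fix $\Gamma$ as in Proposition~\ref{prop:fast}. Plain repetition of $\Gamma$
might always start it at atypical positions, so we insert random pauses.

\begin{lemma}
\label{lem:pause}
There are numbers $0<\eta<1$ and $V<1/\eta+D_\nu$, and positive integers
$N_1,N_2,\ldots$ whose averages tend to $1/\eta$, such that the episodes
\[
 Q_t=a^{N_1}\Gamma\,a^{N_2}\Gamma\cdots a^{N_t}\Gamma
\]
satisfy $P_a\bigl(T_{Q_t}(0)\leq\alpha_{\lceil tV\rceil}\bigr)\to1$ under
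$\mu$.
\end{lemma}

\begin{IEEEproof}
Mark each index $i\geq1$ independently with probability $\eta$, where
$\eta D_\mu<1$. Let $X_0=0$. Let $i_t$ be the first marked index greater than
$X_{t-1}$, and put
\[
 N_t=i_t-X_{t-1},\qquad X_t=i_t+d(i_t).
\]
Given $s$, the $N_t$ are independent and geometric with mean $1/\eta$. They are
therefore independent of $s$. By construction
$T_{Q_t}(\alpha_0)=\alpha_{X_t}$.

The product of an ergodic process and an independent Bernoulli process is
ergodic. So the sum of $d(i)$ over the marked indices $i\leq x$ is almost
surely $(\eta D_\mu+o(1))x$. It follows that
\[
 X_t\leq N_1+\cdots+N_t+(\eta D_\mu+o(1))X_t ,
\]
and hence
\[
 \limsup_{t\to\infty}\frac{X_t}{t}\leq\frac1\eta+\frac{D_\mu}{1-\eta D_\mu}.
\]
For small $\eta$ the right side is less than $1/\eta+D_\nu$. Choose $V$
strictly between the two. By Fubini's theorem we can fix a sequence $(N_t)$,
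with averages tending to $1/\eta$, for which the bound holds for almost every
$s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:short}]
Put $L=\lceil tV\rceil$. By Lemma~\ref{lem:pause}, for large $t$ the episode
$Q_t$ has at most $L$ nodes labeled $a$. Add isolated nodes $a$ until there are
exactly $L$, and call the result $G_t$. Then
\[
 T_{G_t}(\alpha_i)=\max\bigl(T_{Q_t}(\alpha_i),\,\alpha_{i+L}\bigr).
\]
The minimal windows of $G_t$ are the windows
$s[\alpha_{i+1},T_{G_t}(\alpha_i)]$ with
$T_{G_t}(\alpha_i)<T_{G_t}(\alpha_{i+1})$.

Consider $\mu$ first. Whenever $T_{Q_t}(\alpha_i)\leq\alpha_{i+L}$, a minimal
window starts at $\alpha_{i+1}$. So the rate is $(1-o(1))p(a)$.

To bound the mass, we count the minimal windows that contain $0$. At most $L$
of them have $i\geq-L$. A window with $i<-L$ must end at
$T_{Q_t}(\alpha_i)\geq0$. This requires $T_{Q_t}(\alpha_{-L-1})>\alpha_{-1}$,
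an event of probability $o(1)$ by Lemma~\ref{lem:pause}.

Moreover, there are only $O(t)$ such windows. Indeed, $T_{Q_t}$ is a
composition of $O(t)$ maps, each equal to $T_a$ or $T_\Gamma$. The first of
them to reach a nonnegative position lands in $R_{|\Gamma|}(0)$, by
Lemma~\ref{lem:cross}. Its place in the composition and the landing position
determine the end of the window. The mass is therefore at most $L+o(t)$, and
\[
 m_{G_t}(\mu)\leq(1+o(1))\,tV/p(a).
\]

Under $\nu$, the time $T_{Q_t}(0)$ is a sum of independent nonnegative
variables. There are $N_1+\cdots+N_t$ copies of $T_a(0)$, with mean $1/p(a)$.
There are $t$ copies of $T_\Gamma(0)$, with mean $D_\nu/p(a)$ by Wald's
identity. Fix $V'$ with $V<V'<1/\eta+D_\nu$. By Chernoff's bound, the
probability that $T_{Q_t}(0)\leq tV'/p(a)$ is exponentially small in $t$. So is
the rate of the minimal windows of $G_t$ of length at most $tV'/p(a)$.

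On the other hand, $T_{G_t}(0)$ has mean $O(t)$. A window of length $O(t)$ thus
contains a minimal window with probability at least $1/2$, and the total rate
is at least a constant times $1/t$. The short windows form a vanishing
fraction, so
\[
 m_{G_t}(\nu)\geq(1-o(1))\,tV'/p(a).
\]
The theorem holds with any $\kappa$ in $(V/V',1)$.
\end{IEEEproof}

\section{Testing Minimal Windows}
\label{sec:test}
\subsection{Consistency}
Fix a source $\nu$ as the background model, and enumerate the pairs $(G,K)$ for
which $m_{G,K}(\nu)$ is defined. For such a pair, let $\bar m$ be the average
length of the minimal windows of length at most $K$ in a sample $s[1,L]$. Set
$\bar m=m_{G,K}(\nu)$ if there are none. The two-sided $P$-value is the
$\nu$-probability that $|\bar m-m_{G,K}(\nu)|$ is at least its observed value.
The one-sided $P$-value is the $\nu$-probability that $\bar m$ is at most its
observed value. Given a level $\theta$, we reject $\nu$ if for some $q\geq1$
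the $q$th pair has $P$-value at most $2^{-q}\theta$.

\begin{corollary}
Both tests have level at most $\theta$ for every $L$. Under any source
$\mu\neq\nu$, the two-sided test almost surely rejects for all large $L$. Under
the assumptions of Theorem~\ref{thm:short}, so does the one-sided test.
\end{corollary}

\begin{IEEEproof}
The level follows from the union bound. Theorem~\ref{thm:main} gives an episode
with $m_G(\mu)\neq m_G(\nu)$, and so $m_{G,K}(\mu)\neq m_{G,K}(\nu)$ for large
$K$. The average $\bar m$ converges almost surely to the first value under
$\mu$ and to the second under $\nu$. Hence the $P$-value of this pair tends to
zero almost surely under $\mu$. The one-sided case follows in the same way from
Theorem~\ref{thm:short}.
\end{IEEEproof}

For the pair in this proof, $\sqrt L\,|\bar m-m_{G,K}(\nu)|$ grows like
$\sqrt L$. Thus the normal approximation used in~\cite{tatti09} also declares
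the episode significant.

\subsection{Restricted Searches}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:blind}]
The \emph{type} of a word consists of its symbol counts, the set of words of
length at most $n$ that it covers, and the word itself if its length is at most
$K$. The type of a concatenation is determined by the types of its parts. The
\emph{signature} of a word of length at least two consists of its first symbol,
its last symbol, and the type of the rest. A single symbol is its own
signature. Signatures of concatenations are again determined by those of the
parts.

A word is a minimal window of $G$ when it covers $G$ and ceases to do so after
either end symbol is removed. In each of the three cases of the theorem, the
signature decides this. So it suffices to give the signature of every window
the same law as under $\nu$.

Words of length at most $B$ have $O(B^{|\Sigma|})$ signatures. Consider the
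distributions $\pi$ on $\Sigma^B$ under which, for each interval in $[1,B]$,
the signature of that part of the word has the same law as under $\nu$. These
are $O(B^{|\Sigma|+2})$ linear equations, and the independent distribution
satisfies them. By Carath\'eodory's theorem, there is a solution $\pi$
supported on $O(B^{|\Sigma|+2})$ words.

Let $\mu$ concatenate independent blocks drawn from $\pi$, with a uniformly
random phase. This is a function of an irreducible finite Markov chain, whose
state is the current block and the position in it. Hence it is stationary and
ergodic. Given the phase, a window splits into parts of independent blocks, and
the signature of each part has its law under $\nu$. So does the signature of
the window. The entropy rate is $O(\log B/B)$, which is below $\varepsilon$ for
large $B$.
\end{IEEEproof}

\section{Related Work}
\label{sec:related}
Episodes and their minimal occurrences are due to Mannila, Toivonen and
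Verkamo~\cite{mannila}. The measure studied here was introduced by
Tatti~\cite{tatti09}, who computed the distribution of window lengths under
independence and gave experimental evidence that the measure finds meaningful
patterns. In~\cite{tatti14} he replaced the length by an exponentially decaying
weight and computed the mean and the variance of the resulting score. Gwadera,
Atallah and Szpankowski analyzed windows of fixed length under independent and
Markov models~\cite{gwadera1,gwadera2}. Achar and Sastry treated
non-overlapping counts for general partial orders~\cite{achar}. These papers
describe a statistic under the background model. To our knowledge, the
alternatives that average window lengths can detect have not been characterized
before.

Laxman, Sastry and Unnikrishnan~\cite{laxman} relate the non-overlapping
frequency of a serial episode to the likelihood of an associated hidden Markov
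model. That result compares models within one parametric family. Schnorr and
Stimm~\cite{schnorr} showed that finite automata detect every sequence with
non-uniform block frequencies. Their automata can read adjacent symbols,
whereas an episode stays covered when arbitrary symbols are inserted.

The fact that unordered nodes with equal labels can encode choices underlies
the hardness results for shuffles of words~\cite{warmuth} and for episode
coverage~\cite{cule11}. Strict episodes~\cite{cule12} exclude such nodes. Our
selectors use the same freedom for a statistical purpose. The point specific to
minimal windows is Lemma~\ref{lem:few}, which bounds the number of windows that
a failed choice can affect.

The proof of Theorem~\ref{thm:blind} combines Simon's congruence on
subsequences~\cite{simon} with the standard reduction of a distribution to a
small support under linear constraints~\cite{koller}. Dependent processes that
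imitate independence on a chosen class of statistics are known in other
settings, such as interval counts of point processes~\cite{moran} and power
spectra~\cite{riechers}.

\section{Discussion and Conclusions}
\label{sec:conclusions}
Taken over all episodes, the average length of minimal windows loses no
information about a stationary ergodic source. If no episode deviates from a
background model, then the model is correct. This applies to Markov and hidden
Markov models as well as to independence. Against the independence model, and
for gaps of finite variance, it is enough to search for short windows. The
blind spots of the method come from limits on the episodes and on the window
length, and Theorem~\ref{thm:blind} shows that they can be severe.

Our results are asymptotic. The episodes in the proofs are large, and we give
no bound on their size or on the length of the sample. Theorem~\ref{thm:blind}
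rules out a size bound that holds for all sources, but bounds in terms of
mixing rates would be useful.

Two further questions remain. Selectors are not strict, and we do not know
whether strict episodes suffice in Theorem~\ref{thm:main} for all ergodic
sources, or in Theorem~\ref{thm:short}. We also do not know whether the
assumption of finite variance can be removed from Theorem~\ref{thm:short}.

\end{document}
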